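# Uniform convergence over time for a distributed particle filter with unbalanced weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Míguez and Vázquez proved that the distributed particle filter of Bolić *et al.*, with $M$ processing elements and $K$ particles in each, converges uniformly over time as $M\to\infty$. They assume that the aggregate weights of the processing elements stay balanced. This assumption is hard to check, and their theorem is false without it. We remove it by changing only the coefficients with which the local estimates are combined. The resulting estimator converges uniformly over time for every exchange map, every exchange period and every fixed $K\ge1$, under their remaining assumptions. If the optimal filter is exponentially stable, the rate is always polynomial. It is $K^{-1/2}M^{-1/2+O(1/K)}$ on rings and grids that exchange fixed proportions of their particles, and also when no particles are exchanged. In the latter case we prove that no rule for combining the local summaries does better, up to the constant in the term $O(1/K)$.

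## 1. Introduction

Resampling is the main obstacle to running a particle filter (PF) on many processing elements (PEs). In distributed resampling with non-proportional allocation (DRNA) [2], each of $M$ PEs resamples its own $K$ particles, carries an aggregate weight, and periodically swaps particles with its neighbors. Míguez and Vázquez [1] showed that this filter converges uniformly over time as $M\to\infty$ with $K$ fixed. They assume bounded likelihoods, a stable optimal filter, and a *balance condition*, which bounds a moment of the largest normalized aggregate weight.

Later work has examined when the weights are in fact balanced. Heine and Whiteley [3] showed that, on a ring, a slightly stronger version of the condition can fail, as can the time-uniform rate $M^{-1/2}$. Within the $\alpha$SMC framework, time-uniform Monte Carlo rates are known when the interaction is adapted to control the effective sample size [4], or when the network has a sufficiently large spectral gap [5]. One can also avoid communication by averaging independent filters with equal coefficients [6, 7]. The resulting bias is of order $1/K$, so that average is inconsistent for fixed $K$ and needs $K\gtrsim M$ to reach the Monte Carlo rate.

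In this paper we show that the weights need not be balanced. We leave the particles, weights and exchanges of DRNA untouched. When an estimate is formed, each aggregate weight is divided by the value it would have had if the recent observations had been uninformative. We prove three results.

- **Theorem 1.** The new estimator converges uniformly over time, in every $L_p$, with no condition on the weights or on the network. The same argument recovers the main theorem of [1] under a weaker balance condition.
- **Theorem 2.** Under exponential stability the rate is polynomial on every network. On slowly growing networks its exponent tends to $1/2$ as $K$ grows together with either the exchanged batches or the exchange period.
- **Theorem 3.** Without exchanges, the minimax rate over all fusion rules is $K^{-1/2}M^{-1/2+\Theta(1/K)}$. In particular, the rate $(MK)^{-1/2}$ is attainable exactly when $K\gtrsim\log M$.

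Several ingredients have precedents. Without exchanges, our coefficients are products of the most recent local likelihood estimates. This is the population-control correction of diffusion Monte Carlo [8], which has been analyzed for time averages along one run of a time-homogeneous model [9, 10]. Dividing by an auxiliary weight that undergoes the same mixing is the device of push-sum consensus [11]. Splitting the error into a stability term and a finite-horizon term goes back to [12], and Lemma 4 extends a variance bound of the type in [13]. Our contributions are the construction for arbitrary exchanges, its time-uniform analysis and the lower bound.

Section 2 presents the filter and the estimator. Section 3 contains the convergence results, Section 4 the lower bound, and Section 5 the conclusions.

## 2. A distributed particle filtering algorithm

### 2.1. State space systems

The state $\{X_n\}_{n\ge0}$ is a Markov chain on $\mathcal X$ with prior $\tau_0$ and kernels $\tau_n$. As in [1], the observations are fixed, and $g_n(x)$ denotes the likelihood of $X_n=x$. The optimal filter $\pi_n$ is the law of $X_n$ given the first $n$ observations.

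We write $(f,\mu)=\int f\,d\mu$, and $B(\mathcal X)$ for the bounded measurable functions. The norms $\|\cdot\|_p$ refer to the randomness of the particles.

### 2.2. The distributed filter

There are $N=MK$ particle indices, divided into $M$ blocks of size $K$. We write $i\in m$, or $m(i)=m$, if index $i$ belongs to PE $m$. The exchange map $\beta$ is a deterministic permutation of the indices, which may depend on $M$ in any way. Put $\beta_n=\beta$ if $n$ is a multiple of the period $n_0$, and let $\beta_n$ be the identity otherwise. All weights are unnormalized.

**Algorithm 1** (DRNA [1, 2]). Draw $x_0^i\sim\tau_0$ independently and set $w_0^i=1/N$. For $n\ge1$:

1. Draw $\bar x_n^i\sim\tau_n(\cdot\,|x_{n-1}^i)$ independently. Set $\bar w_n^i=w_{n-1}^i\,g_n(\bar x_n^i)$ and $\bar W_n^m=\sum_{i\in m}\bar w_n^i$.
2. For each $m$ and each $j\in m$, draw $\tilde x_n^j$ independently from $\bar\pi_n^m=\sum_{i\in m}\bar w_n^i\delta_{\bar x_n^i}/\bar W_n^m$.
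3. Set $x_n^{\beta_n(j)}=\tilde x_n^j$ and $w_n^{\beta_n(j)}=\bar W_n^{m(j)}/K$.

The aggregate weight of PE $m$ is $W_n^m=\sum_{i\in m}w_n^i$.

The network enters our bounds through two quantities.

- A *batch* is a nonempty set of the form $\{j\in m:\beta(j)\in m'\}$, where $m'=m$ is allowed. Let $b\in\{1,\dots,K\}$ be the smallest size of a batch. Set $b_n=b$ at exchange times $n\ge1$, and $b_n=K$ at all other times.
- Draw a link $m\to m'$ for each batch. Let $D_t$ be the largest number of PEs that can be reached from one PE along at most $\lceil t/n_0\rceil$ links. Always $D_t\le(K+1)^{\lceil t/n_0\rceil}$.

If $\beta$ is the identity, then $b=K$ and $D_t=1$.

### 2.3. Measure and integral approximations

The local approximation at PE $m$ and the global estimator of [1] are

$$
\pi_n^{m,K}=\frac1{W_n^m}\sum_{i\in m}w_n^i\delta_{x_n^i},\qquad
\pi_n^{MK}=\frac{\sum_mW_n^m\,\pi_n^{m,K}}{\sum_mW_n^m}.
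$$

Let $\omega_n=\max_mW_n^m/\sum_mW_n^m$. The balance condition [1, Assumption 3] requires $E[\omega_{rn_0}^q]\le c^qM^{-q+\epsilon}$ for all $r$, with constants $c<\infty$, $q\ge4$ and $\epsilon<1$. Some such condition is needed for $\pi_n^{MK}$.

**Example 1.** Let the states $(\sigma,u)$ be i.i.d. and uniform on $\{\pm1\}^2$. Take $g_n=1+u/4$, $h=\sigma$, and let $\beta$ be the identity. Then $(h,\pi_n)=0$.

The sequences $\log W_n^m$ are independent, identically distributed, nondegenerate random walks. Hence $\omega_n\to1$ in probability as $n\to\infty$. The fresh signs at time $n$ are independent of the weights and of the resampling indices, so $E[(h,\pi_n^{MK})^2]\ge E[\omega_n^2]/K$. Therefore $\sup_n\|(h,\pi_n^{MK})\|_2\ge K^{-1/2}$ for every $M$.

We now define the new estimator. For a starting time $s$, the *reference weights* follow the weight recursion of Algorithm 1 with the likelihood replaced by $1$:

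$$
v_{s|s}^i=w_s^i,\qquad V_{t|s}^m=\sum_{i\in m}v_{t|s}^i,\qquad v_{t|s}^{\beta_t(j)}=\frac{V_{t-1|s}^{m(j)}}K\quad(t>s). \tag{1}
$$

Choose an integer $L\ge1$ and let $s(n)=L\max\{\lfloor n/L\rfloor-1,0\}$. Thus $n-s(n)<2L$, and either $s(n)=0$ or $n-s(n)\ge L$. The *ratio estimator* is

$$
\hat\pi_n^{MK}=\frac{\sum_mR_n^m\,\pi_n^{m,K}}{\sum_mR_n^m},\qquad R_n^m=\frac{W_n^m}{V_{n|s(n)}^m}. \tag{2}
$$

**Remark 1.** Only two instances of (1) run at any time. Computing (2) therefore costs two extra scalars per PE and per transmitted batch. No extra sampling or likelihood evaluation is needed, and nothing is fed back into Algorithm 1.

## 3. Analysis

### 3.1. Assumptions, preliminary results and notations

For $t\le n$ define

$$
\Gamma_{n|t}f(x)=E\Big[f(X_n)\prod_{j=t+1}^ng_j(X_j)\,\Big|\,X_t=x\Big],\qquad
(f,\Psi_{n|t}(\mu))=\frac{(\Gamma_{n|t}f,\mu)}{(\Gamma_{n|t}1,\mu)}.
$$

Then $\pi_n=\Psi_{n|t}(\pi_t)$ and $\Gamma_{n|t-1}f=\tau_t(g_t\Gamma_{n|t}f)$. We keep the first two assumptions of [1].

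**Assumption 1.** There is $a<\infty$ such that $a^{-1}\le g_n\le a$ for all $n$.

**Assumption 2.** For every $h\in B(\mathcal X)$,

$$
\mathcal E(h,L):=\sup_{T\ge L}\ \sup_{n,\mu,\mu'}\big|(h,\Psi_{n+T|n}(\mu))-(h,\Psi_{n+T|n}(\mu'))\big|\longrightarrow0\quad\text{as }L\to\infty.
$$

Uniformity in the probability measures $\mu,\mu'$ is also used in [1], where the assumption is applied to a random measure.

We use the following inequality [14, Theorem 2.1]. If $d_1,\dots,d_k$ are martingale differences and $p\ge2$, then

$$
\Big\|\sum_jd_j\Big\|_p^2\le(p-1)\sum_j\|d_j\|_p^2. \tag{3}
$$

Fix $s\le n$ and drop the symbol "$|s$" from the reference weights. Let $\mathcal F_s$ be the history of the algorithm up to the end of step $s$, and let $\|\cdot\|_{p,s}$ be the $L_p$ norm conditional on $\mathcal F_s$. All reference weights are $\mathcal F_s$-measurable.

Let $\lambda=(\lambda_m)$ be an $\mathcal F_s$-measurable probability vector. Going backwards from $t=n$ to $t=s$, define

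$$
\Lambda_n^m=\lambda_m,\qquad \alpha_t^i=\Lambda_t^{m(i)}\frac{v_t^i}{V_t^{m(i)}},\qquad \Lambda_{t-1}^m=\sum_{j\in m}\alpha_t^{\beta_t(j)},\qquad S_t=\sum_i(\alpha_t^i)^2. \tag{4}
$$

Each $\alpha_t$ is an $\mathcal F_s$-measurable probability vector. The first lemma shows that it is spread out, however uneven the weights are at time $s$.

**Lemma 1.** *For $s\le t\le n$:*

1. *$S_t\le1/b_t$ for every $\lambda$;*
2. *$S_t\le D_{n-t}/(Mb)$ if $\lambda_m=1/M$;*
3. *$S_t\le\omega_s$ if $\lambda_m\propto V_n^m$.*

**Proof.** Particles that reach a PE from the same source at step $t$ have equal reference weights, and there are at least $b_t$ of them. At $t=0$ all weights are equal. Hence $v_t^i\le V_t^{m(i)}/b_t$, and

$$
S_t\le\max_i\alpha_t^i\le\max_m\Lambda_t^m/b_t .
$$

This proves the first claim.

For the second claim, note that $\Lambda_t$ is the law at time $t$ of a chain that runs backwards from the law $\lambda$. At each step the chain picks a particle of its current PE with probability proportional to the reference weight, and moves to the PE that sent this particle. It can be at $m$ at time $t$ only if it started at one of the at most $D_{n-t}$ PEs reachable from $m$. So $\Lambda_t^m\le D_{n-t}/M$.

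For the third claim, backward induction in (4) gives $\alpha_t^i=v_t^i/\sum_jv_t^j$. Recursion (1) preserves the sum of the reference weights and does not increase their maximum. Hence $\max_i\alpha_t^i\le\omega_s$. $\square$

### 3.2. Uniform convergence over time

Let $r_t^i=w_t^i/v_t^i$, so that $r_s^i=1$. For $j\in m$ and $t>s$,

$$
r_t^{\beta_t(j)}=\frac{\bar W_t^m}{V_{t-1}^m}=\sum_{i\in m}\frac{v_{t-1}^i}{V_{t-1}^m}\;r_{t-1}^i\,g_t(\bar x_t^i). \tag{5}
$$

Put $y_t=\max_i\|r_t^i\|_{p,s}$. By (5), Assumption 1 and Minkowski's inequality, $y_t\le a\,y_{t-1}$ and $y_t\le a^{t-s}$.

For $f\in B(\mathcal X)$ define

$$
Z_t(f)=\sum_i\alpha_t^i\,r_t^i\,\Gamma_{n|t}f(x_t^i),\qquad\text{so that}\qquad Z_n(f)=\sum_m\lambda_m\frac{W_n^m}{V_n^m}\,(f,\pi_n^{m,K}).
$$

If $s=s(n)$ and $\lambda$ is uniform, then $Z_n(h)/Z_n(1)=(h,\hat\pi_n^{MK})$. If $\lambda_m\propto V_n^m$, this quotient equals $(h,\pi_n^{MK})$.

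**Lemma 2.** *Under Assumption 1, for $p\ge2$ and any deterministic permutations $\beta_t$,*

$$
\|Z_n(f)-Z_s(f)\|_{p,s}^2\le4pa^2\sum_{t=s+1}^n\|\Gamma_{n|t}f\|_\infty^2\;y_{t-1}^2\,(S_{t-1}+S_t). \tag{6}
$$

**Proof.** Write $F_t=\Gamma_{n|t}f$. By (4) and (5), for each $m$,

$$
\sum_{j\in m}\alpha_t^{\beta_t(j)}r_t^{\beta_t(j)}\,(F_t,\bar\pi_t^m)
=\frac{\Lambda_{t-1}^m}{V_{t-1}^m}\sum_{i\in m}\bar w_t^iF_t(\bar x_t^i)
=\sum_{i\in m}\alpha_{t-1}^ir_{t-1}^i\,(g_tF_t)(\bar x_t^i).
$$

Therefore

$$
\begin{aligned}
Z_t(f)-Z_{t-1}(f)={}&\sum_i\alpha_{t-1}^ir_{t-1}^i\big[(g_tF_t)(\bar x_t^i)-F_{t-1}(x_{t-1}^i)\big]\\
&+\sum_j\alpha_t^{\beta_t(j)}r_t^{\beta_t(j)}\big[F_t(\tilde x_t^j)-(F_t,\bar\pi_t^{m(j)})\big].
\end{aligned}
$$

Order all these summands as the particles are drawn. Each coefficient $\alpha r$ is determined before the corresponding draw, and each bracket has conditional mean zero. So the summands are martingale differences.

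The brackets in the two sums are bounded by $2a\|F_t\|_\infty$ and $2\|F_t\|_\infty$, respectively. Applying (3) conditionally on $\mathcal F_s$, and using $y_t\le a\,y_{t-1}$, gives (6). $\square$

We compare $Z_n(f)$ with

$$
z(f)=(\Gamma_{n|s}f,\mu_s),\qquad\text{where }\mu_s=\sum_i\alpha_s^i\delta_{x_s^i}\text{ for }s>0\text{ and }\mu_0=\tau_0 .
$$

If $s>0$, then $z(f)=Z_s(f)$. If $s=0$, both choices of $\lambda$ above are uniform and $\alpha_0$ is deterministic. In that case (3) gives

$$
\|Z_0(f)-z(f)\|_p^2\le4p\,\|\Gamma_{n|0}f\|_\infty^2\,S_0. \tag{7}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $K\ge1$ and $n_0\ge1$, and let the exchange maps be arbitrary. Let $h\in B(\mathcal X)$ and $1\le p<\infty$.*

*(a) If $L=L_M\to\infty$ and $L_M=o(\log M)$, then*

$$
\lim_{M\to\infty}\ \sup_{n\ge0}\big\|(h,\hat\pi_n^{MK})-(h,\pi_n)\big\|_p=0 .
$$

*(b) The same limit holds for $\pi_n^{MK}$, provided that $\sup_rE[\omega_{rn_0}]\to0$ as $M\to\infty$.*

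**Proof.** We may take $p\ge2$. Let $s=s(n)$ and $S=\max_{s\le t\le n}S_t$. Below, $C$ depends only on $a$ and $p$.

We have $\|\Gamma_{n|t}f\|_\infty\le a^{n-t}\|f\|_\infty$, $y_t\le a^{t-s}$ and $n-s<2L$. So (6) and (7) yield

$$
\|Z_n(f)-z(f)\|_p\le C\|f\|_\infty\,a^{2L}\sqrt L\,\|\sqrt S\|_p .
$$

Since $|Z_n(h)|\le\|h\|_\infty Z_n(1)$,

$$
\left|\frac{Z_n(h)}{Z_n(1)}-\frac{z(h)}{z(1)}\right|\le\frac{|Z_n(h)-z(h)|+\|h\|_\infty|Z_n(1)-z(1)|}{z(1)},
$$

and $z(1)\ge a^{-2L}$.

The quotient $z(h)/z(1)$ is $(h,\Psi_{n|s}(\mu_s))$. It equals $(h,\pi_n)$ if $s=0$. If $s>0$, then $n-s\ge L$, so it lies within $\mathcal E(h,L)$ of $(h,\pi_n)$. Consequently,

$$
\left\|\frac{Z_n(h)}{Z_n(1)}-(h,\pi_n)\right\|_p\le\mathcal E(h,L)+C\|h\|_\infty\,a^{4L}\sqrt L\,\|\sqrt S\|_p . \tag{8}
$$

For (a), take $\lambda$ uniform. Lemma 1 gives $S\le(K+1)^{2L}/M$. Both terms of (8) then tend to zero, uniformly in $n$.

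For (b), take $\lambda_m\propto V_n^m$ and let $L$ be a fixed multiple of $n_0$, so that $s$ is one too. Lemma 1 gives $S\le\omega_s\le1$, hence $\|\sqrt S\|_p\le E[\omega_s]^{1/p}$. Let $M\to\infty$ and then $L\to\infty$ in (8). $\square$

Part (b) contains Theorem 1 of [1]. Part (a) holds, for instance, with $L_M=\lceil\sqrt{\log M}\,\rceil$, a choice that requires no knowledge of the model.

### 3.3. Convergence rates

To obtain rates we assume exponential stability. Let $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$.

**Assumption 3.** There are $C_0<\infty$ and $\nu>0$ such that $\|\Psi_{n+T|n}(\mu)-\Psi_{n+T|n}(\mu')\|_{TV}\le C_0e^{-\nu T}$ for all $n$, $T\ge0$, $\mu$ and $\mu'$.

**Remark 2.** Assumption 4 of [1] asks for exponential decay of $\mathcal E(h,T)$, with constants that may depend on $h$. This already implies Assumption 3 for some $C_0$ and $\nu$. Indeed, the sets $\{h:\mathcal E(h,T)\le je^{-T/j}\text{ for all }T\}$, $j\in\mathbb N$, are closed, convex and symmetric, and they cover $B(\mathcal X)$. By Baire's theorem, one of them contains a ball centered at the origin.

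Write $G_{n|t}=\|\Gamma_{n|t}1\|_\infty$ and $\rho=\exp\{a^2C_0/(1-e^{-\nu})\}$.

**Lemma 3.** *Under Assumptions 1 and 3, $\inf_x\Gamma_{n|t}1(x)\ge G_{n|t}/\rho$ for all $t\le n$. Moreover, $G_{t-1|s}\,G_{n|t}\le a\rho\,G_{n|s}$ for $s<t\le n$.*

**Proof.** See the Appendix. $\square$

The crude bound $y_t\le a^{t-s}$ can now be replaced by one whose relative growth rate is proportional to

$$
\theta=\frac1K+\frac1{b\,n_0}.
$$

**Lemma 4.** *Under Assumptions 1 and 3, for $p\ge2$ and $0\le n-s<2L$,*

$$
y_n\le\sqrt2\;G_{n|s}\exp\{8pa^4\rho^2(2\theta L+1)\}.
$$

**Proof.** Let $n>s$. By (5), each $r_n^i$ equals $\bar W_n^m/V_{n-1}^m$ for some $m$. This quotient does not depend on $\beta_n$. It is therefore the variable $Z_n(1)$ obtained when $\beta_n$ is replaced by the identity and $\lambda$ is the point mass at $m$.

For that choice, $Z_s(1)\le G_{n|s}$, and Lemma 1 gives $S_t\le1/b_t$. Put $U_t=(y_t/G_{t|s})^2$, so that $U_s=1$. Lemmas 2 and 3 give

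$$
U_n\le2+8pa^4\rho^2\sum_{t=s+1}^n\Big(\frac1{b_{t-1}}+\frac1{b_t}\Big)U_{t-1}.
$$

This holds for every $n>s$, so the discrete Gronwall inequality yields

$$
U_n\le2\exp\Big\{16pa^4\rho^2\sum_{t=s}^n\frac1{b_t}\Big\}.
$$

The last sum has at most $2L$ terms, and at most $2L/n_0+1$ of them are exchange times. It is thus at most $2\theta L+1$. $\square$

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $p\ge2$, and put $c=32pa^4\rho^2$. Suppose that $D_t\le Ae^{\kappa t}$ for all $t\ge0$, with $\kappa>0$. Set $\kappa'=0$ if $\kappa\le\nu/2$, and $\kappa'=\kappa$ otherwise. Define*

$$
\zeta=\frac12\cdot\frac{\nu}{\nu+\kappa'+c\theta},\qquad L=\max\Big\{1,\Big\lceil\frac{\zeta}{\nu}\log(Mb)\Big\rceil\Big\}.
$$

*Then, for all $h\in B(\mathcal X)$,*

$$
\sup_{n\ge0}\big\|(h,\hat\pi_n^{MK})-(h,\pi_n)\big\|_p\le\frac{C\|h\|_\infty}{(Mb)^{\zeta}}, \tag{9}
$$

*where $C$ depends only on $a$, $C_0$, $\nu$, $p$, $A$ and $\kappa$.*

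**Proof.** Let $\|h\|_\infty\le1$, take $\lambda$ uniform, and put

$$
s=s(n),\qquad G=G_{n|s},\qquad f=h-(h,\pi_n),\qquad Q=\frac{e^{c\theta L}}{\sqrt{Mb}}.
$$

The error to be bounded is $Z_n(f)/Z_n(1)$. Since

$$
\Gamma_{n|t}f(x)=\Gamma_{n|t}1(x)\,\big[(h,\Psi_{n|t}(\delta_x))-(h,\Psi_{n|t}(\pi_t))\big],
$$

Assumption 3 gives $\|\Gamma_{n|t}f\|_\infty\le2C_0e^{-\nu(n-t)}G_{n|t}$.

If $s=0$, then $z(f)=0$. If $s>0$, then $n-s\ge L$. Together with Lemma 3, this shows that in both cases

$$
|z(f)|\le2C_0e^{-\nu L}G,\qquad z(1)\ge G/\rho. \tag{10}
$$

Now apply (6) and (7) with exponent $2p$. Lemmas 3 and 4 give $G_{n|t}\,y_{t-1}\le CGe^{c\theta L}$, and Lemma 1 gives $S_t\le Ae^{\kappa(n-t)}/(Mb)$. We obtain

$$
\|Z_n(f)-z(f)\|_{2p}^2\le CG^2Q^2\sum_{j<2L}e^{(\kappa-2\nu)j},\qquad
\|Z_n(1)-z(1)\|_{2p}^2\le CG^2Q^2e^{2\kappa L}. \tag{11}
$$

Let $H=2\rho\,|Z_n(1)-z(1)|/G$. If $H\le1$, then $Z_n(1)\ge G/(2\rho)$ by (10). If $H>1$, the error is still at most $2$. Hence

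$$
\left|\frac{Z_n(f)}{Z_n(1)}\right|\le\frac{2\rho\,|Z_n(f)|}{G}+2\min\{H,H^2\}. \tag{12}
$$

Suppose first that $\kappa\le\nu/2$. The sum in (11) is then bounded, and $\|H^2\|_p\le CQ^2e^{\nu L}$. The $L_p$ norm of (12) is at most

$$
C\big(e^{-\nu L}+Q+Q^2e^{\nu L}\big).
$$

If instead $\kappa>\nu/2$, we bound the sum in (11) by $Ce^{2\kappa L}$ and the minimum in (12) by $H$. The norm is then at most

$$
C\big(e^{-\nu L}+Qe^{\kappa L}\big).
$$

The choice of $L$, together with $\theta\le2$, ensures that

$$
e^{-\nu L}\le(Mb)^{-\zeta},\qquad e^{\nu L}\le e^\nu(Mb)^\zeta,\qquad Qe^{\kappa'L}\le C(Mb)^{-\zeta}.
$$

So (9) follows in both cases. $\square$

**Remark 3.** The growth hypothesis always holds with $A=K+1$ and $\kappa=\log(K+1)/n_0$. Every exchange map therefore gives a polynomial rate. We have $\kappa'=0$ in each of the following cases:

- no particles are exchanged;
- the network is a ring or a grid of fixed dimension, for which $D_t$ grows polynomially;
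- the map is arbitrary and $n_0\ge2\log(K+1)/\nu$.

In the first two cases $A$ and $\kappa$ can be chosen independently of $M$ and $K$. If in addition $b\ge\gamma K$ for a fixed $\gamma>0$, then $\frac12-\zeta\le c'/K$ for a constant $c'$. Since $K^{1/K}$ is bounded, (9) gives

$$
\sup_{n\ge0}\big\|(h,\hat\pi_n^{MK})-(h,\pi_n)\big\|_p\le C\|h\|_\infty\frac{M^{c'/K}}{\sqrt{MK}}. \tag{13}
$$

This is the Monte Carlo rate as soon as $K\ge\log M$. For the ring of [1, Example 1], where a single particle goes to each neighbor, the exponent is $\zeta=\frac12-O(1/K+1/n_0)$.

### 3.4. Discussion

The estimator $\pi_n^{MK}$ lets every past observation influence the combination coefficients, so the noise in these coefficients accumulates without limit. A stable filter does not need such a long memory. The ratio estimator keeps enough of it to remove the bias of the local filters, up to an error $e^{-\nu L}$.

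With exchanges, a PE cannot simply divide by its own past weight, because it may have received much heavier particles in the meantime. The reference weight accounts for this. It makes (5) a convex combination, whatever the imbalance at the start of the window.

The exponent in [1, Theorem 2] is smaller than $\frac12\min\{1,\nu/(1+\log a)\}$ for every $K$, and it requires balanced weights. The exponent in (13) requires no balance and approaches $\frac12$ for every exponentially stable model. Our constant $c$ is conservative, so (9) is not claimed to be numerically better for small $K$. On networks with a large spectral gap, the original estimator already attains the Monte Carlo rate [5].

The proofs also apply when $\lambda$ is uniform on a fixed subset of the PEs, with $M$ replaced by the size of that subset. A node can thus form a time-uniform approximation by polling only its neighborhood.

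## 4. A lower bound

We now show that the factor $M^{c'/K}$ in (13) cannot be avoided when no particles are exchanged. Throughout this section, $\beta$ is the identity.

A *fusion rule* estimates $(h,\pi_n)$ by a measurable, possibly randomized, function $T_n$ of the summaries

$$
\big\{W_t^m,\ (h,\pi_t^{m,K})\ :\ t\le n,\ m\le M\big\}.
$$

The rule may depend on $M$, $K$, $h$, the kernels $\tau_t$ for $t\ge1$ and the likelihoods, but not on the prior $\tau_0$. The estimator of [1], the plain average of [6, 7] and the ratio estimator are all fusion rules.

Let $\mathfrak M$ be the class of models on $\mathcal X=\{\pm1\}\times\{-1,0,1\}$ that satisfy Assumption 1 with $a=4/3$, and Assumption 3 with $C_0=1$ and $\nu=\log2$. Write $x=(\sigma,u)$ and take $h(x)=\sigma\,1_{\{u=0\}}$.

### 4.1. State space model

We use two models in which a sign is passed on through noise, as in broadcasting on trees [15]. Fix $\ell\ge1$ and let $\eta=1/(2\sqrt K)$. Both models have likelihood $g_t(x)=1+u/4$. They start at $X_0=(+1,1)$ and $X_0=(-1,1)$, respectively, and we call them $+$ and $-$.

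At each step, $\sigma_t=\sigma_{t-1}\xi_t$. The pairs $(u_t,\xi_t)$ are independent over time, with $\xi_t\in\{\pm1\}$, and are distributed as follows.

- For $t\le\ell$, $u_t$ is uniform on $\{\pm1\}$ and $E[\xi_t\,|\,u_t]=\phi(u_t)$, where $\phi(1)=3/5$ and $\phi(-1)=1/3$.
- For $t>\ell$, $u_t=0$ and $E[\xi_t]=\eta$.

The function $\phi$ is chosen so that

$$
(1+u/4)\,\phi(u)=\tfrac12(1+u/2),\qquad u=\pm1. \tag{14}
$$

Since $\tau_tg_t\equiv1$, each filtering step is a Markov transition, and its output depends on its input only through the mean of $\sigma$. By (14), a step multiplies that mean by $1/2$ for $t\le\ell$, and by $\eta\le1/2$ afterwards.

If two input means differ by $d$, the outputs are at total variation distance at most $d/4$. After $T$ steps the distance is thus at most $2^{-T}$. So both models belong to $\mathfrak M$, and

$$
(h,\pi_{\ell+1})=\pm\,\eta\,2^{-\ell}. \tag{15}
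$$

### 4.2. Minimax rate

**Theorem 3.** *For all $M,K\ge1$ and every fusion rule, there is a model in $\mathfrak M$ such that*

$$
\sup_{n\ge0}E\big|T_n-(h,\pi_n)\big|\ \ge\ \frac1{64}\cdot\frac{M^{1/(2+80K\log2)}}{\sqrt{MK}}.
$$

**Proof.** We show that the two models of Section 4.1 are hard to tell apart at time $\ell+1$.

*Step 1: the data from one PE.* Let $\bar u_t$ be the average of the $K$ values of $u$ drawn at step $t\le\ell$. Then $W_t=W_{t-1}(1+\bar u_t/4)$. The $\bar u_t$ are i.i.d., with the same law under both models.

The local estimates of $h$ vanish up to time $\ell$. At time $\ell+1$ the likelihood is constant, and the local estimate is a randomized function of the vector $e\in\{\pm1\}^K$ of signs before resampling. It therefore suffices to compare the two laws of $(\bar u_{1:\ell},e)$.

*Step 2: correlations of the signs.* For a set $J$ of $j$ particles in the PE, with $j$ odd, let

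$$
k_t(j)=E_+\Big[\prod_{i\in J}\sigma_t^i\,\Big|\,\bar u_{1:\ell}\Big],
$$

where the signs are taken after resampling. By exchangeability this depends on $J$ only through $j$, and $k_0(j)=1$.

Let $J'$ be the set of parents chosen an odd number of times by the members of $J$. Its size is odd. Given $\bar u_{1:\ell}$, the values of $u$, the flips and the parent choices at step $t$ are independent of the signs at time $t-1$. Hence

$$
k_t(j)=E\Big[k_{t-1}(|J'|)\prod_{i\in J'}\phi(u_t^i)\,\Big|\,\bar u_{1:\ell}\Big], \tag{16}
$$

where $u_t^i$ denotes the value before resampling. For $j=1$, equations (14) and (16) give

$$
k_t(1)=q_t\,k_{t-1}(1),\qquad q_t=\frac12\cdot\frac{1+\bar u_t/2}{1+\bar u_t/4}\ \ge\ \frac13 .
$$

We claim that $0\le k_t(j)\le\frac95k_t(1)$ for all odd $j$. Suppose that this holds at time $t-1$. The variable inside the expectation in (16) is at most $\frac35k_{t-1}(1)$ if $|J'|=1$. It is at most $(\frac35)^3\cdot\frac95\,k_{t-1}(1)\le\frac35k_{t-1}(1)$ if $|J'|\ge3$. Since $k_{t-1}(1)\le3k_t(1)$, the claim follows by induction.

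*Step 3: the conditional affinity.* Given $\bar u_{1:\ell}$, the density of $e$ with respect to the uniform law on $\{\pm1\}^K$ is

$$
E_+\Big[\prod_i(1\pm\eta\,\sigma_\ell^ie_i)\,\Big|\,\bar u_{1:\ell}\Big]=P(e)\pm O(e),\qquad
O(e)=\sum_{|J|\text{ odd}}\eta^{|J|}k_\ell(|J|)\prod_{i\in J}e_i,
$$

where $P$ is the average of the two densities. The inequality of arithmetic and geometric means gives $P\ge(1-\eta^2)^{K/2}\ge\frac12$. By orthogonality and Step 2,

$$
\int O^2\le\tfrac{81}{25}\sinh(K\eta^2)\,k_\ell(1)^2\le k_\ell(1)^2 .
$$

The Hellinger affinity of the two conditional laws is therefore

$$
\int\sqrt{P^2-O^2}\ \ge\ \int\Big(P-\frac{O^2}P\Big)\ \ge\ 1-2k_\ell(1)^2. \tag{17}
$$

*Step 4: averaging over the weights.* The variable $\chi=\bar u_t/4$ is symmetric, with $\chi^2\le1/16$ and $E[\chi^2]=1/(16K)$. Averaging the values at $\chi$ and $-\chi$ gives

$$
4E[q_t^2]=E\Big[\Big(\frac{1+2\chi}{1+\chi}\Big)^2\Big]=1-E\Big[\frac{\chi^2(1-3\chi^2)}{(1-\chi^2)^2}\Big]\le1-\frac{13}{256K}\le e^{-1/(20K)}.
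$$

Hence $E[k_\ell(1)^2]\le4^{-\ell}e^{-\ell/(20K)}$.

The PEs are independent, so affinities multiply. By (17), the affinity of the complete data is at least $1-2M4^{-\ell}e^{-\ell/(20K)}$. It is at least $\frac12$ if we choose

$$
\ell=\left\lceil\frac{\log(4M)}{\log4+1/(20K)}\right\rceil .
$$

*Step 5: conclusion.* Two laws with affinity at least $\frac12$ satisfy $\int\min(d\mathbb P_+,d\mathbb P_-)\ge\frac18$, by Le Cam's inequality [16, Lemma 2.3]. With $d=\eta2^{-\ell}$ as in (15),

$$
E_+|T_{\ell+1}-d|+E_-|T_{\ell+1}+d|\ \ge\ 2d\cdot\tfrac18 .
$$

One of the two errors is thus at least $d/8$. Finally,

$$
2^{-\ell}\ge\tfrac14M^{-\zeta_*},\qquad\text{where }\ \zeta_*=\frac{\log2}{\log4+1/(20K)}=\frac12-\frac1{2+80K\log2}.
$$

Substituting $\eta=1/(2\sqrt K)$ completes the proof. $\square$

The constants in (13) are uniform over $\mathfrak M$. Theorems 2 and 3 therefore identify the minimax time-uniform error, in $L_p$ for any fixed $p\ge1$, as

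$$
(MK)^{-1/2}\,M^{\Theta(1/K)},
$$

up to constant factors. It is $O((MK)^{-1/2})$ if and only if $(\log M)/K$ stays bounded.

## 5. Conclusions

The particle system generated by DRNA always yields an estimator that converges uniformly over time, provided that the likelihoods are bounded above and below and the optimal filter is stable. The balance condition of [1] is needed only for one particular way of combining the local estimates. Replacing the aggregate weights by the ratios (2) removes it on every network, for every fixed number of particles per PE.

The lower bound shows that the order of the exponent loss, $1/K$, is optimal for fusion rules without exchanges. We have not determined the sharp constant in that loss. Nor have we proved a matching lower bound for networks with exchanges, or for estimators that also inspect the particle genealogies.

## Appendix. Proof of Lemma 3

For any $x$,

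$$
\Gamma_{n|t}1(x)=\prod_{j=t+1}^n\big(\tau_jg_j,\ \Psi_{j-1|t}(\delta_x)\big).
$$

The function $\tau_jg_j$ takes values in $[a^{-1},a]$. By Assumption 3, the $j$-th factors for two points $x$ and $x'$ differ by at most $aC_0e^{-\nu(j-1-t)}$. Their ratio is therefore at most $1+a^2C_0e^{-\nu(j-1-t)}$. Multiplying over $j$ gives $\Gamma_{n|t}1(x)\le\rho\,\Gamma_{n|t}1(x')$, which is the first claim.

It follows that

$$
\Gamma_{n|s}1=\Gamma_{t|s}(\Gamma_{n|t}1)\ \ge\ \frac{G_{n|t}}\rho\,\Gamma_{t|s}1\ \ge\ \frac{G_{n|t}}{a\rho}\,\Gamma_{t-1|s}1 .
$$

Taking suprema gives the second claim. $\square$

## References

[1] J. Míguez and M. A. Vázquez. A proof of uniform convergence over time for a distributed particle filter. *Signal Processing* 122 (2016), 152–163. arXiv:1504.01079.

[2] M. Bolić, P. M. Djurić and S. Hong. Resampling algorithms and architectures for distributed particle filters. *IEEE Trans. Signal Process.* 53 (2005), 2442–2450.

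[3] K. Heine and N. Whiteley. Fluctuations, stability and instability of a distributed particle filter with local exchange. *Stochastic Process. Appl.* 127 (2017). arXiv:1505.02390.

[4] N. Whiteley, A. Lee and K. Heine. On the role of interaction in sequential Monte Carlo algorithms. *Bernoulli* 22 (2016), 494–529.

[5] D. Sen. Particle filter efficiency under limited communication. *Biometrika* 109 (2022). arXiv:1904.09623 (an earlier version is joint with A. H. Thiery).

[6] C. Vergé, C. Dubarry, P. Del Moral and E. Moulines. On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* 25 (2015), 243–260.

[7] D. Crisan, J. Míguez and G. Ríos-Muñoz. On the performance of parallelisation schemes for particle filtering. *EURASIP J. Adv. Signal Process.* (2018).

[8] C. J. Umrigar, M. P. Nightingale and K. J. Runge. A diffusion Monte Carlo algorithm with very small time-step errors. *J. Chem. Phys.* 99 (1993), 2865–2890.

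[9] E. Awadelkarim, M. Caffarel, P. Del Moral and A. Jasra. On the particle approximation of lagged Feynman–Kac formulae. arXiv preprint (2024).

[10] A Lyapunov approach to lagged Feynman–Kac particle models. arXiv:2612.36287 (2026).

[11] D. Kempe, A. Dobra and J. Gehrke. Gossip-based computation of aggregate information. *Proc. 44th IEEE FOCS* (2003), 482–491.

[12] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.* 37 (2001), 155–194.

[13] F. Cérou, P. Del Moral and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47 (2011), 629–649.

[14] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22 (2009), 146–163.

[15] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.* 10 (2000), 410–433.

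[16] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
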